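# NP-Hard Limits of Probabilistic Bounds Propagation over Conjunctive Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Local inference rules for probability intervals are meant as a cheap substitute for linear programming. We show that their outcome can be NP-hard to compute where linear programming is easy. Take any sound calculus that combines at most $k$ interval rules over conjunctive events at a time and derives one standard chaining inequality. The DUCK calculus, with or without precise rule chaining, is an example. It is NP-hard to tell whether its upper bounds for a query converge to the precise value or stay at 1. This holds for consistent, independence-free rule bases of bounded treewidth with numbers from a fixed finite set. Even when the limit is precise, the first nontrivial upper bound can require exponential derivation depth. The limit remains NP-hard to approximate if the generalized Bayes rule is added.

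## 1 Introduction

Bounds on conditional probabilities can be deduced in two ways. The global way solves a linear program over all possible worlds. The local way applies small inference rules for as long as some interval improves, as in INFERNO ([Qui 83]), the saturation method of [ADP 91], and the DUCK calculus ([TGK 92]). Local methods are usually taken to trade precision for speed.

Thöne, Güntzer and Kießling ([TGK 92]) base an architecture on this view. A deductive database evaluates the local rules to their fixpoint, and optimization is reserved for queries that the fixpoint answers imprecisely. They close by asking for an analysis that recognizes such queries in advance. Two questions therefore underlie their proposal. Can the fixpoint be computed efficiently? Can one tell efficiently whether it is precise?

Later work concentrated on completeness. Lukasiewicz showed that every calculus with boundedly many premises over conjunctive events is incomplete ([Luk 98]). He also showed that precise deduction over basic events is NP-hard in general and polynomial on trees ([Luk 99]). These results do not determine the cost of the bounds that an incomplete calculus does produce.

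The cost of fixpoints has been studied in constraint programming. For linear constraints, integer bounds propagation is NP-complete but pseudo-polynomial ([BKNV 11]). Without rounding, its fixpoint is found by linear programming ([BKNV 11], [BCLL 10]). The NP-completeness result of [CLSS 25] for monotone linear equations with minima concerns the search among all fixpoints. Since uncertain rules are linear constraints on real variables, one might expect their propagation to be tractable.

We show that both questions have a negative answer unless P = NP. The result covers every sound calculus with boundedly many premises over conjunctive events that derives the chaining inequality (CH) below. It holds on rule bases for which global optimization takes polynomial time.

The reason is that a long sequence of rules can transmit a bound on a ratio of two probabilities, while no local inference can compare the absolute probabilities at its two ends. A bound can therefore be copied and multiplied by itself. Propagation then solves a nonconvex problem, although the rule base describes a convex one.

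Section 2 defines the calculi. Section 3 constructs rule bases on which all of them solve a prescribed system of bilinear inequalities. Section 4 derives the hardness results, first for local calculi and then in the presence of the generalized Bayes rule. Section 5 summarizes and states what remains open.

## 2 Local Calculi for Uncertain Inference

### 2.1 Rules and Calculi

A *conjunctive event* is a possibly empty conjunction of basic events and complements of basic events.

**Definition 2.1 (Uncertain rule)**
Let $A,B$ be conjunctive events and $0\le x_1\le x_2\le1$. A distribution $P$ satisfies $A\xrightarrow{x_1,x_2}B$ iff $P(A)>0$ and $x_1\le P(B|A)\le x_2$. A *point rule* $A\xrightarrow{x}B$ has $x_1=x_2=x$.

The proofs also apply under the convention of [Luk 98], where a rule holds whenever $P(A)=0$.

A rule base $\mathcal R$ is a finite set of rules with rational bounds. It contains no independences. It is *consistent* if some model gives every basic event positive probability. It is *simple* if both sides of each rule are uncomplemented basic events. The *treewidth* of a simple base is that of the graph joining the two sides of each rule.

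**Definition 2.2 (Local calculus)**
A *$k$-calculus* is any set of sound inferences, each leading from at most $k$ uncertain rules to one uncertain rule over the given basic events. It is *chaining* if, for distinct basic events $A,B,C$ and $v_1,y_1>0$, it derives from

$$A\xrightarrow{u_1,u_2}B,\qquad B\xrightarrow{v_1,v_2}A,\qquad B\xrightarrow{x_1,x_2}C,\qquad C\xrightarrow{y_1,y_2}B$$

a rule $A\xrightarrow{z_1,z_2}C$ with

$$z_2\le u_2\Bigl(1+\frac{x_2(1-y_1)}{v_1y_1}\Bigr).\tag{CH}$$

Inequality (CH) expresses $P(AC)\le P(AB)+P(\overline BC)$. The DUCK rules (I1)–(I10) of [TGK 92] form a chaining 4-calculus, since (I6a), (I9) and (I1a) give (CH). The precise rule chaining theorem of [TGK 92] and the quantified syllogism of [ADP 91] are chaining 4-calculi as well. For $k\ge4$, the set of *all* sound inferences with at most $k$ premises is a chaining $k$-calculus. Derived conjunctions may have any length.

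The *depth* of a derivation is the height of its proof tree. Members of $\mathcal R$ have depth 0.

**Definition 2.3 (Limit and precision)**
For a query $P(H|T)$, the *limit* of a calculus is the infimum of all $z_2$ for which some rule $T\xrightarrow{z_1,z_2}H$ is derivable from $\mathcal R$. The *precise bound* is the supremum of $P(H|T)$ over the models of $\mathcal R$.

The limit is the best upper bound that any evaluation strategy can approach.

For consistent simple bases of bounded treewidth and basic events $T,H$, the precise bound is computable in polynomial time by a standard decomposition (cf. [Gaa 90]). Put $T,H$ into every bag of a tree decomposition, and take a nonnegative variable for each truth assignment of each bag. Require adjacent bags to have equal marginals, impose the rules as linear inequalities, give $T$ mass 1, and maximize the mass of $TH$. Every feasible point extends to a joint measure. Adding an arbitrarily small multiple of a positive model makes all basic events positive.

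### 2.2 Bilinear Systems

For $\alpha\in\{\frac12,\frac23,\frac34\}$ put

$$G_\alpha(x,y)=(1+\alpha x)(1+\alpha y)-1,\qquad G=G_{1/2}.$$

**Definition 2.4 (Bilinear system)**
Let $M\ge1$ be rational. A *bilinear system* $\Sigma$ has variables $d$ with rational *caps* $0\le d\le\beta_d\le M$, and inequalities of the form $d\le G_\alpha(d',d'')$. The three variables need not be distinct. One variable, the *output* $o$, occurs on no right-hand side.

Let $\Phi$ replace each variable by the minimum of its cap and its right-hand sides. Start at the caps, and let $d^{(s)}$ be the value of $d$ after $s$ applications of $\Phi$. Since $\Phi$ is monotone and continuous, these values decrease to the greatest solution $d^*$ of $\Sigma$. The treewidth of $\Sigma$ is that of the graph joining variables that share an inequality.

## 3 What Local Calculi Compute

Throughout, $\kappa=\frac9{10}$ and $\bar\kappa=\frac1{10}$.

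**Theorem 3.1 (Simulation)**
*Fix $k\ge1$. From a bilinear system $\Sigma$ one can construct in polynomial time a consistent simple rule base $\mathcal R_\Sigma$ and a query with the following properties, where*

$$\psi(x)=\frac{1+\kappa x}{1+\kappa\beta_o}.$$

(a) *Every chaining calculus derives, for each $s$, an upper bound of at most $\psi(o^{(s)})$ for the query.*

(b) *In every $k$-calculus, each upper bound for the query derived in depth at most $s$ is at least $\psi(o^{(s)})$.*

*Hence all chaining $k$-calculi have the same limit $\psi(o^*)$.*

*The base has $O(k)$ rules per variable or inequality. Its treewidth is bounded in terms of that of $\Sigma$ alone. Its numbers lie in a finite set that depends only on $k$, $M$ and the set of caps.*

Unlike the incompleteness theorem of [Luk 98], this determines the limit exactly. On $\mathcal R_\Sigma$, all sound inferences with $k$ premises together yield no better limit than (CH) alone.

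### 3.1 The Rule Base

Put $\Lambda=1+M$, $\theta=1/(4\Lambda)\le\frac18$ and $L=2k+5$. The construction has a parameter $\rho$. Here $\rho=1$, and section 4.2 will use $\rho=\frac14$.

**Ports.** A *port* is a pair $(T,H)$ of basic events with positive *reference masses* $(\tau,\iota,\omega)$. It contributes the rule

$$H\xrightarrow{\iota/(\iota+\omega)}T .$$

A measure puts the port at *level* $x$ if the masses of $T$, $TH$ and $\overline TH$ are proportional to $(\tau,\iota x,\omega x)$. Then the port's rule holds, and $P(H|T)=\iota x/\tau$.

**Variable nodes.** Each variable $d$ gets a port with $\iota=\omega=\theta^2$ and the *cap rule*

$$T\xrightarrow{0,\ (1+\kappa\beta_d)\iota/\tau}H .$$

We take $\tau=1$, except that $\tau=\theta^2(1+\kappa\beta_o)$ for the output. The value $d$ is represented by the level $1+\kappa d$. The query is $P(H|T)$ at the output port. At value $o$ it equals $\psi(o)$.

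**Gate nodes.** Each inequality $d\le G_\alpha(d',d'')$ gets four events $A,B,C,D$ and the rules

$$C\xrightarrow{\kappa\theta/(1+\kappa\theta),\ 1}A,\qquad D\xrightarrow{1}C,\qquad C\xrightarrow{0,1}D .$$

The events form three ports. Each is joined to a variable node by a directed *wire* with a *factor* $c\in[\frac12,1)$, which will turn a level $x$ into $1-c+cx$.

| Port | Reference masses | Wire | Factor | Level |
|---|---|---|---|---|
| $(A,B)$ | $(1,\ \bar\kappa\theta^3,\ \theta-\bar\kappa\theta^3)$ | first input, from $d'$ | $\alpha/\kappa$ | $p=1+\alpha d'$ |
| $(B,C)$ | $(\theta,\ \theta^2,\ \kappa\theta^3)$ | second input, from $d''$ | $\alpha/\kappa^2$ | $q=1+\alpha d''/\kappa$ |
| $(A,D)$ | $(1,\ \theta^3,\ \theta^3)$ | result, to $d$ | $\kappa$ | $r=1+d$ |

In terms of levels, the inequality reads $r\le p(\bar\kappa+\kappa q)$.

**Wires.** A wire has ports $(T_j,H_j)$ at positions $j=0,\dots,L$, and a further event $K_j$ at each position $j<L$. Ports $0$ and $L$ are its source and target ports. All other events are new. Split the factor as $c=c_0\cdots c_{L-1}$, where

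$$c_j=\frac{L-(1-c)(j+1)}{L-(1-c)j}\in[\tfrac12,1).$$

Let $(\tau_0,\iota_0,\omega_0)$ be the reference masses of the source. Let $(\tau_L,\iota_L,\omega_L)$ be those of the target, multiplied by $\rho^L$. For $0<j<L$ put

$$\tau_j=\rho^j,\qquad \iota_1=\omega_0/c_0,\qquad \iota_j=\theta\rho^j\ \ (j>1),\qquad \omega_j=c_j\iota_{j+1}.$$

For every $j<L$ we then have $\omega_j=c_j\iota_{j+1}$, and each of $\iota_j,\omega_j,\iota_{j+1},\omega_{j+1}$ is at most $\theta\tau_j$. For $\iota_1$ this uses $\omega_0\le\theta^2$. Write

$$\lambda_j=\iota_{j+1}-\omega_j,\qquad \nu_j=2\theta\tau_j,\qquad h_j=\iota_j+\omega_j+\nu_j .$$

Besides the port rules, the wire has the following rules for each $j<L$:

$$K_j\xrightarrow{(\iota_j+\omega_j)/h_j}H_j,\qquad K_j\xrightarrow{(\iota_j+\nu_j)/h_j}T_j,\qquad K_j\xrightarrow{\omega_j/h_j,\ 1}T_{j+1},$$

$$T_j\xrightarrow{\lambda_j/\tau_j}T_{j+1},\qquad T_{j+1}\xrightarrow{\lambda_j/\tau_{j+1}}T_j,$$

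$$H_{j+1}\xrightarrow{1}K_j,\qquad H_j\xrightarrow{0,1}K_j,\qquad K_j\xrightarrow{0,1}H_{j+1}.$$

This completes $\mathcal R_\Sigma$. The claims about its size and its numbers are immediate.

For the treewidth, take a tree decomposition of $\Sigma$ and replace each variable by its two events. For each inequality, attach a bag containing its gate events and the events of its variables. For each of its three wires, attach a path of bags. The $j$-th bag contains both end ports and the events at positions $j,j+1$. All added bags have at most ten events.

### 3.2 Local Models

We use finite measures on truth assignments and disregard the assignment $\emptyset$ that makes every basic event false. A *configuration* of a variable node is a value $d\in[0,\beta_d]$. A configuration of a gate is a triple of values, one for each wire, that respects the caps and satisfies the gate's inequality. The three values may differ even if the variables coincide. A configuration assigns a value to every wire at the node, and all resulting levels lie in $[1,\Lambda]$.

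**Node measures.** At a variable node, give $T,TH,\overline TH$ the masses $\tau,\iota x,\omega x$ with $x=1+\kappa d$. At a gate, use the masses

| $ABC$ | $A\overline BC$ | $\overline ABC$ | $\overline AB\overline C$ | $A\overline B\,\overline C$ |
|---|---|---|---|---|
| $\bar\kappa\theta^3p$ | $\kappa\theta^3pq$ | $\theta^2pq-\bar\kappa\theta^3p$ | $\theta p-\theta^2pq$ | $1-\theta^3p(\bar\kappa+\kappa q)$ |

Let $D$ consist of mass $\theta^3r$ from $AC$ and mass $\theta^3r$ from $\overline ABC$. The first part is available because $r\le p(\bar\kappa+\kappa q)$. The second is available because $\theta^3\Lambda\le\theta^2(1-\theta)$. The ports are at levels $p,q,r$. Since $\overline BC\subseteq A$ and $D\subseteq C$, all rules of the gate hold.

**Wire measures.** The value on a wire determines its source level $x_0$. Put $x_{j+1}=1-c_j+c_jx_j$, so that $1\le x_{j+1}\le x_j$ and $x_L=1-c+cx_0$. Take disjoint cells with the following masses:

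| Cell | Mass |
|---|---|
| $I_0$ | $\iota_0x_0$ |
| $O_j$, $j\le L$ | $\omega_jx_j$ |
| $J_j$, $j<L$ | $\lambda_j$ |
| $Q_j$, $j<L$ | $\nu_jx_j-\lambda_j-\omega_{j+1}x_{j+1}$ |
| $F_j$, $j<L$ | $\tau_j-(\iota_j+\nu_j)x_j$ |
| $F_L$ | $\tau_L-\iota_Lx_L$ |

These are nonnegative, because $\lambda_j+\omega_{j+1}\le\nu_j$, because $3\theta\Lambda\le1$, and because $\iota x\le\tau$ at every target port. Define

$$I_{j+1}=O_j\cup J_j,\qquad H_j=I_j\cup O_j,\qquad K_j=H_j\cup J_j\cup O_{j+1}\cup Q_j,$$

$$T_j=(K_j\setminus O_j)\cup F_j\quad(j<L),\qquad T_L=I_L\cup F_L .$$

Then $I_j,K_j,T_j$ have masses $\iota_jx_j,\ h_jx_j,\ \tau_j$. Moreover

$$T_jH_j=I_j,\qquad T_jT_{j+1}=J_j,\qquad O_j\subseteq T_{j+1},\qquad H_{j+1}\subseteq K_j .$$

So port $j$ is at level $x_j$, and all rules of the wire hold. Events at position $j$ use only cells with indices $j-1,j,j+1$. Hence

$$\text{events at least three positions apart are disjoint.}\tag{1}$$

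**Gluing.** Suppose two measures agree on every assignment to their common events in which some common event is true. On each such assignment, couple the two measures independently. Keep their remaining parts disjoint. The result has both measures as marginals.

**Proof: $\mathcal R_\Sigma$ is consistent**

Give all nodes and wires the value 0. Since $\rho=1$, every port then has exactly its reference masses. Take the disjoint sum of the node measures and glue in the wires one at a time. The two ends of a wire lie in different nodes, and by (1) they are also disjoint in the wire measure. So the marginals agree at each step. Normalizing gives a model in which all basic events are positive and the query equals $\psi(0)$. ∎

### 3.3 Derivable and Underivable Bounds

**Proof of Theorem 3.1 (a):**

Say that level $x$ is *derived* at a port if an upper bound of at most $\iota x/\tau$ is derived for $P(H|T)$. The right side of (CH) increases with $u_2$ and $x_2$. Suppose level $x$ is derived at port $j$ of a wire, and levels $p,q$ at the inputs of a gate. Apply (CH) as follows.

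| Events | $u_2$ | $v_1$ | $x_2$ | $y_1$ | Resulting bound |
|---|---|---|---|---|---|
| $T_j,H_j,K_j$ | $\frac{\iota_jx}{\tau_j}$ | $\frac{\iota_j}{\iota_j+\omega_j}$ | $1$ | $\frac{\iota_j+\omega_j}{h_j}$ | $\frac{(\iota_j+\nu_j)x}{\tau_j}$ |
| $T_{j+1},T_j,K_j$ | $\frac{\lambda_j}{\tau_{j+1}}$ | $\frac{\lambda_j}{\tau_j}$ | previous bound | $\frac{\iota_j+\nu_j}{h_j}$ | $\frac{\lambda_j+\omega_jx}{\tau_{j+1}}$ |
| $T_{j+1},K_j,H_{j+1}$ | previous bound | $\frac{\omega_j}{h_j}$ | $1$ | $1$ | unchanged |
| $A,B,C$ | $\bar\kappa\theta^3p$ | $\bar\kappa\theta^2$ | $\theta q$ | $\frac1{1+\kappa\theta}$ | $\theta^3p(\bar\kappa+\kappa q)$ |
| $A,C,D$ | previous bound | $\frac{\kappa\theta}{1+\kappa\theta}$ | $1$ | $1$ | unchanged |

The first three rows derive level $1-c_j+c_jx$ at port $j+1$. The last two derive level $p(\bar\kappa+\kappa q)$ at $(A,D)$. Thus levels $1+\kappa d'$ and $1+\kappa d''$ at the input variables yield level $1+\kappa G_\alpha(d',d'')$ at the result variable.

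The cap rules supply the levels $1+\kappa d^{(0)}$. By induction, $1+\kappa d^{(s)}$ is derived for every variable and every $s$. ∎

For part (b) we show that any $k+1$ events can be placed in a common measure that looks, from inside each of them, like a local model.

The *star measure* of a configured node is obtained as follows. Glue to the node measure a suitably scaled measure for each of its wires, after forgetting the two events at the wire's far end. Events not occurring in the star are false.

An event *belongs to* the star if it is an event of the node, or lies on one of its wires at least three positions from the far end. A configuration is *$s$-admissible* if each of its values is at most $d^{(s)}$ for the corresponding variable $d$.

**Definition 3.2 (View)**
An *$s$-view* of a basic event $X$ is a distribution $\mu(\cdot|X)$, where $\mu$ is a star measure with an $s$-admissible configuration and $X$ belongs to that star.

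Every $s$-view is an $(s-1)$-view. If $X$ belongs to two stars, it lies at least three positions from both ends of a wire. By (1) it is then disjoint from both end ports. Its view therefore depends only on the value on that wire and is the same in either star.

**Lemma 3.3 (Extension)**
*Let $s\ge1$, let $\mathcal Y$ be a set of at most $k+1$ basic events, and let $\pi$ be an $s$-view of some $X_0\in\mathcal Y$. There is a measure $\mu$, concentrated on the union of $\mathcal Y$, such that $\mu(\cdot|X_0)=\pi$ and $\mu(\cdot|X)$ is an $(s-1)$-view for every $X\in\mathcal Y$.*

**Proof:**

The inner positions of a wire form $k+2$ disjoint pairs of neighbours. In each wire choose a pair containing no member of $\mathcal Y$. Assign each member of $\mathcal Y$ to the node on its side of this pair, and assign node events to their own node. Each member then belongs to the star of its node.

Let $U$ be the node of $X_0$. We need an $(s-1)$-admissible configuration of $U$ that gives the view $\pi$. If $\pi$ comes from the star of $U$, keep its configuration. Otherwise $X_0$ belongs to two stars, and it suffices to reproduce the value on its wire. This value is at most $d^{(s)}$ for the wire's variable $d$. There are three cases.

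(i) $U$ is a variable node. Give it this value.

(ii) The wire is an input of the gate $U$. Give the other two wires the value 0.

(iii) The wire is the result of the gate $U$. Give the inputs the values $d'^{(s-1)}$ and $d''^{(s-1)}$. This is allowed because $d^{(s)}\le G_\alpha(d'^{(s-1)},d''^{(s-1)})$.

Give all other nodes the zero configuration. Restrict each star measure to the union of the members of $\mathcal Y$ assigned to it, and let $\mu$ be the sum of these restrictions.

It remains to see that a member $X$ has no mass in the summand of any other node $U'$. If $X$ occurs in the star of $U'$ at all, it lies on a wire beyond the chosen pair. There it meets only events of the same wire at distance at most two, and none of these is assigned to $U'$. So $\mu(\cdot|X)$ is the view from the star to which $X$ was assigned. ∎

This way of playing locally consistent models against bounded inference follows the pebble-game arguments for Datalog (cf. [FeVa 98]).

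**Proof of Theorem 3.1 (b):**

If the antecedent of a rule contains an uncomplemented basic event, fix one such event $X$ as the rule's *anchor*. When $P(X)>0$, the truth of the rule depends only on $P(\cdot|X)$. Call the rule *$s$-safe* if it holds in all $s$-views of its anchor.

Now let $A\xrightarrow{x_1,x_2}B$ have no anchor, and suppose it holds in the point mass $\delta_\emptyset$. There $P(A)=1$ and $P(B|A)\in\{0,1\}$. If $x_1<x_2$, the rule holds in all distributions close enough to $\delta_\emptyset$. If $x_1=x_2$, it holds in such a distribution iff a certain event is null, namely $AB$ or $A\overline B$. Call a rule without anchor *$s$-safe* if it holds in $\delta_\emptyset$ and, when $x_1=x_2$, this event is null in all $s$-views of all basic events.

In both cases $s$-safety implies $(s+1)$-safety. We prove by induction that every rule derived in depth $s$ is $s$-safe.

A rule of $\mathcal R_\Sigma$ is 0-safe. Any star to which its antecedent belongs also contains its consequent, and the node and wire measures satisfy their rules.

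For the inductive step, consider an inference with at most $k$ premises, all $(s-1)$-safe. Let $X_0$ be the anchor of its conclusion, or an arbitrary basic event if there is none. Let $\pi$ be any $s$-view of $X_0$. Apply Lemma 3.3 to $X_0$ and the anchors of the premises, and let $P_t$ be the normalization of $\delta_\emptyset+t\mu$.

The anchored premises hold in $P_t$ for all $t>0$. The other premises hold for small $t$, since an event that is null in all $(s-1)$-views is $\mu$-null. By soundness, the conclusion holds in $P_t$ for all small $t>0$.

If the conclusion has an anchor, it therefore holds in $\pi$. Otherwise it holds in $\delta_\emptyset$ by continuity, and any event it declares null is null in $\pi$. So the conclusion is $s$-safe.

Finally, the output node with value $o^{(s)}$ gives an $s$-view of $T$ in which $P(H|T)=\psi(o^{(s)})$. Every $s$-safe rule for the query must admit this value. ∎

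**Example (An irrational limit)**

Let $\mathbf 0$ have cap 0, let $d,e,u,v,o$ have cap 1, and require

$$u\le G(d,\mathbf 0),\qquad v\le G(u,u),\qquad d\le G(v,e),\qquad o\le G(d,\mathbf 0).$$

Eliminating $e,u,v$ gives $3d^2-40d+32\ge0$. Hence $d^*=(20-4\sqrt{19})/3$ and $o^*=d^*/2$. Every chaining $k$-calculus has the limit

$$(40-6\sqrt{19})/19\approx0.729$$

on $\mathcal R_\Sigma$, and none attains it. The precise bound, being the optimum of a rational linear program, is rational.

## 4 Hardness of Bounds Propagation

### 4.1 The Hardness Theorem

An instance of *Simultaneous Incongruences* is a list of pairs $(a_i,b_i)$ of positive integers in binary. It is *solvable* if some integer $j$ satisfies $j\not\equiv a_i\pmod{b_i}$ for all $i$. Deciding solvability is NP-complete ([StMe 73]; [GaJo 79], problem AN2).

**Theorem 4.1 (Precise or trivial)**
*Fix $k\ge1$ and a rational $\varepsilon\in(0,\frac12]$. There is a class of consistent simple rule bases, each with a query whose precise bound is $\varepsilon$. Their treewidth is bounded by an absolute constant, and their numbers lie in a finite set depending only on $k$ and $\varepsilon$. The class has the following properties.*

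(a) *Instances of Simultaneous Incongruences can be mapped into the class in polynomial time, so that every chaining $k$-calculus has limit $1$ if the instance is solvable and limit $\varepsilon$ otherwise.*

(b) *For all large $m$, the class contains a base with $O(m)$ rules on which every chaining $k$-calculus has limit $\varepsilon$. Yet no $k$-calculus derives the upper bound $\varepsilon$, and none derives an upper bound below $1$ in depth at most $2^{m-1}$.*

For each chaining $k$-calculus it is therefore coNP-hard to decide whether the limit is precise. It is NP-hard to approximate the limit within any fixed additive error below $\frac12$. In contrast to [BKNV 11], the hardness needs neither integrality nor long numbers. Part (b) uses no complexity assumption.

The reduction compares a parabola with a polygon having exponentially many sides. Related comparisons underlie the hardness of multiplicative programming ([Mat 96]), and small monotone circuits are known to generate exponentially many sides ([HrYe 21]). We prove the version needed here.

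A *circuit* has inputs $0,1,t$. Each node is a minimum of terms $\alpha(x+y)$, where $\alpha\in\{\frac12,\frac23,\frac34\}$ and $x,y$ are inputs or earlier nodes. Put $\varphi(t)=t-t^2/2$.

**Lemma 4.2 (Polygon)**
*From an instance one can compute in polynomial time a rational $\gamma>0$ and a circuit of bounded treewidth. The circuit's output $f$ satisfies $0\le f(t)\le\frac58t$ on $[0,1]$, and:*

(i) *If the instance is unsolvable, then $f(t)\le\varphi(t)-\gamma t$ for all $t\in[0,1]$.*

(ii) *If it is solvable, then $f(t)\ge\varphi(t)+2\gamma t$ for some $t\in[\frac78,1]$.*

**Proof:**

Let $N$ be the least power of two with $N\ge8\prod b_i$, and put $\gamma=1/(8N^2)$. Let $S$ consist of all $j/N\in[\frac12,1]$ such that the integer $j$ satisfies $j\equiv a_i\pmod{b_i}$ for some $i$. Define

$$f(t)=\min\Bigl(\tfrac58t,\ \ \varphi(t)+\tfrac12\operatorname{dist}(t,S)^2-2\gamma\Bigr).$$

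Note that $\frac58t-\varphi(t)=t(4t-3)/8$.

(i) For $t\le\frac12$, the first term gives $f-\varphi\le-t/8$. For $t\ge\frac12$ we have $\operatorname{dist}(t,S)\le1/(2N)$, so the second term gives $f-\varphi\le-\gamma$.

(ii) By periodicity some solution $j$ has $t=j/N\in[\frac78,1]$. There the first term exceeds $\varphi$ by at least $t/16\ge2\gamma t$. Since $\operatorname{dist}(t,S)\ge1/N$, the second term exceeds $\varphi$ by at least $2\gamma$.

It remains to build the circuit, which will also show $f\ge0$. Circuits can form averages and minima. They can form sums, since $x+y=\frac23(z+z)$ for $z=\frac34(x+y)$. A multiple of $1$ or $t$ by a dyadic number in $[0,1)$ takes one averaging step per binary digit.

Each residue class contributes to $S$ an arithmetic progression with at least four terms. This is the union of two progressions whose numbers of terms have the form $2^\ell+1$. Consider one of them, with end points $x<x'$.

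For $i\le\ell$ put $\Delta_i=2^{-i}(x'-x)$. Split the points $x+j\Delta_i$, $0\le j\le2^i$, into $E_i$ (even $j$) and $E_i'$ (odd $j$). The tangent to $\varphi$ at $y$ is

$$\varphi_y(t)=(1-y)t+\tfrac12y^2=\varphi(t)+\tfrac12(t-y)^2 .$$

Define

$$\chi_i=2\gamma+\sum_{i\le j<\ell}\tfrac18\Delta_j^2,\qquad e_i=\min_{y\in E_i}\varphi_y-\chi_i,\qquad e_i'=\min_{y\in E_i'}\varphi_y-\chi_i .$$

We have $\chi_0\le2\gamma+\frac1{24}<\frac18$ and $x,x'\ge\frac12$. So $e_0$ and $e_0'$ are affine functions with dyadic coefficients in $[0,1)$, and the circuit can compute them. Further,

$$e_{i+1}=\min(e_i,e_i')+\tfrac18\Delta_i^2,\qquad e_{i+1}'=\tfrac12(e_i+e_i').$$

The first identity holds because $E_{i+1}=E_i\cup E_i'$. For the second, use

$$\tfrac12(\varphi_y+\varphi_{y'})=\varphi_{(y+y')/2}+\tfrac18(y-y')^2 .$$

If $y\in E_i$ and $y'\in E_i'$, their midpoint lies in $E_{i+1}'$ and $|y-y'|\ge\Delta_i$. Every point of $E_{i+1}'$ arises from a pair at distance exactly $\Delta_i$. This proves the second identity.

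Now $f$ is the minimum of $\frac58t$ and of the functions $\min(e_\ell,e_\ell')$ for all the progressions. Each progression needs $O(\log N)$ stages, and all constants have $O(\log N)$ digits.

For the treewidth, join the nodes occurring in each term to each other and to the node that the term defines. After deleting the inputs and the output, what remains consists of paths and of sequences of bounded-size stages with paths attached. So the treewidth is bounded. ∎

**Proof of Theorem 4.1:**

Put $M=2(1/\varepsilon-1)/\kappa$. Let the circuit of Lemma 4.2 have $n$ terms. Let $m$ be an integer, to be chosen below, and put $\eta=2^{-m}$. Let $m'$ be least with $(\frac32)^{m'}\eta/2\ge M$.

The system $\Sigma$ has a variable $\mathbf 0$ with cap 0, a variable $u_0$ with cap 1, and the output $o$ with cap $M/2$. All other caps are $M$. Its inequalities are:

1. $u_{i+1}\le G(u_i,\mathbf 0)$ for $0\le i<m$, and $w\le G(u_{m-1},\mathbf 0)$.
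2. $d\le G_\alpha(x,y)$ for each term $\alpha(x+y)$ of each circuit node $d$. The inputs $0,1,t$ are read as $\mathbf 0,u_m,w$, and the circuit's output is called $z_0$.
3. $z_{i+1}\le G(z_i,w)$ for $0\le i<m$, where $z_m$ is $w$ itself.
4. $y_{i+1}\le G_{3/4}(y_i,y_i)$ for $0\le i<m'$, where $y_0$ is $w$.
5. $o\le G(y_{m'},\mathbf 0)$ and $o\le G(\mathbf 0,y_{m'})$.

After deleting $\mathbf 0,u_m,w,z_0$, only paths and the rest of the circuit remain. So $\Sigma$ has bounded treewidth. Our class consists of the bases $\mathcal R_\Sigma$. Note that $\psi(0)=\varepsilon$ and $\psi(M/2)=1$.

**The precise bound is $\varepsilon$.** The model of section 3.2 attains $\varepsilon$. Conversely, take any model in which all basic events are positive. Call $P(T)/\tau$ the *scale* of a port.

The point rules between $T_j$ and $T_{j+1}$ keep the scale constant along a wire. The ports $(A,B)$ and $(A,D)$ of a gate also have equal scales. So the two gates in item 5 force $y_{m'}$, $o$ and $\mathbf 0$ to have equal scales.

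In the first of these gates we get $P(B)=\theta P(A)$. The port rule then gives $P(B|A)=\bar\kappa\theta^3$, which is the value for $p=1$. Now apply the table of section 3.3 to the true probabilities. The cap of $\mathbf 0$ gives $q\le1$, hence $r\le1$, and the query is at most $\psi(0)$.

**(a)** Since $G(x,0)=x/2$, every solution has $u_m\le\eta$ and $w\le\eta$. Write $w=\eta t$ with $0<t\le1$. Give $u_m$ the value $\eta$, and evaluate items 2 and 3 in order, setting each variable to the minimum of its right-hand sides there. Let $g$ be the value obtained for $z_0$, and $Z$ the value of the last right-hand side in item 3.

For $0\le x,y\le\zeta\le1$ we have

$$G_\alpha(x,y)\le3\max(x,y),\qquad \alpha(x+y)\le G_\alpha(x,y)\le(1+\zeta)\,\alpha(x+y).$$

Take $m$ so large that $\zeta=3^n\eta\le1/n$. Then all circuit values are at most $\zeta$, and induction over the circuit gives

$$\eta f(t)\le g\le(1+\zeta)^n\,\eta f(t).$$

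The map $z\mapsto G(z,w)$ is affine, with slope $(2+w)/4$ and fixed point $2w/(2-w)\le2\eta$. Its iterates from $g$ thus stay below the caps. By monotonicity, $\Sigma$ has a solution with this $w$ iff $Z\ge w$.

With $\xi=\eta(1+w/2)^m$, the $m$-th iterate satisfies

$$Z-w=(1-\xi)\frac{w^2}{2-w}+\xi(g-w).$$

Dividing by $\eta^2t$ gives

$$\frac{Z-w}{\eta^2t}=\frac{(1-\xi)t}{2-w}+\frac\xi\eta\Bigl(\frac g{\eta t}-1\Bigr)=\frac{f(t)-\varphi(t)}t+O\bigl((m+n3^n)2^{-m}\bigr).$$

The implied constant is absolute and independent of $t$, because $0\le f(t)/t\le\frac58$. Choose $m$ at least a sufficiently large constant multiple of $n+\log N$. Then the error is smaller than $\gamma$, and $\Sigma$ can be taken of polynomial size.

If the instance is unsolvable, Lemma 4.2 gives $Z<w$ for all $t\in(0,1]$. So $w^*=0$, and therefore $o^*=0$.

If it is solvable, some solution has $w\ge\frac78\eta$. Since $G_{3/4}(y,y)\ge\frac32y$, we get $y_{m'}^*=M$ and $o^*=M/2$.

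Theorem 3.1 turns these two cases into the limits $\varepsilon$ and 1.

**(b)** Fix an unsolvable instance and let $m$ grow. The base has $O(m)$ rules, and its limit is $\varepsilon$ by the proof of (a).

For $0\le W\le\eta$, define a vector $e(W)$ by giving $\mathbf 0$ and all circuit nodes the value 0 and putting

$$u_i=2^{-i},\quad w=W,\quad z_i=(1-2^{-i})W\ \ (i<m),\quad y_i=\min\bigl(M,(\tfrac32)^iW\bigr),\quad o=\tfrac12y_{m'}.$$

This vector satisfies every inequality except possibly the last one in item 3, whose right side is at least $(1-\eta)W$. Hence $\Phi(e(W))\ge e((1-\eta)W)$. By monotonicity, the $s$-th iterate from the caps is at least $e((1-\eta)^s\eta)$.

Thus $o^{(s)}>0$ for all $s$. For $s\le2^{m-1}$ we have $(1-\eta)^s\ge\frac12$, and so $o^{(s)}=M/2$. Theorem 3.1 (b) completes the proof. ∎

### 4.2 Hardness Under the Generalized Bayes Rule

The saturation method of [ADP 91] alternates the quantified syllogism with a rule that has unboundedly many premises. Let $X_0,\dots,X_\ell$ be distinct basic events with derived bounds $P(X_{i-1}|X_i)\le u_i$ and $P(X_i|X_{i-1})\ge v_i>0$. Then $W=\prod u_i/v_i$ is an upper bound for $P(X_0)/P(X_\ell)$. The *generalized Bayes rule* (BG) infers

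$$P(X_0|X_\ell)\le\min(1,Wz)\quad\text{from}\quad P(X_\ell|X_0)\le z,$$

$$P(X_\ell|X_0)\ge z/W\quad\text{from}\quad P(X_0|X_\ell)\ge z .$$

This rule can compare the masses at the two ends of a wire, so Theorem 4.1 does not cover it. A modified base makes long paths useless.

**Theorem 4.3 (Hardness with BG)**
*Fix $k$ and $\varepsilon$ as before. Instances of Simultaneous Incongruences can be mapped in polynomial time to consistent simple bases with a query, of bounded treewidth and with numbers from a fixed finite set. Every chaining $k$-calculus extended by BG has limit $1$ if the instance is solvable and limit $\varepsilon$ otherwise.*

The precise bound is still computable in polynomial time, but here we do not claim that it equals $\varepsilon$.

**Proof:**

Use the system $\Sigma$ of section 4.1. Build the base with $\rho=\frac14$ and $L=2k'+5$, for a constant $k'\ge k$ chosen below. Weaken each rule from $T_{j+1}$ to $T_j$ to the interval $[0,\lambda_j/\tau_{j+1}]$. Weaken every other point rule with value $x$ to $[x,1]$.

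The table in section 3.3 uses only the retained bounds, and the views satisfy the weakened rules. So both proofs in that section remain valid. We must show that the base is consistent and that BG preserves safety.

**A model with slack.** Let $\sigma$ be half the least of the numbers $\lambda_j/\tau_j$. Since $1-c_j\ge(1-c)/L$, we have $\sigma=\Omega(1/L)$ for fixed $\theta$. Also $2\sigma\le\theta^3$. Take $L$ so large that $(\frac32)^L\ge2/\sigma$.

We use Lebesgue measure on the real line. All events $H_j$ and $K_j$, including the gate events $B,C,D$, are initial segments $[0,x]$. Their lengths are as follows.

- $H_j$ has length $\sigma$ at variable nodes and along first input wires.
- $H_j$ has length $\sigma^2$ along second input wires, for $j\ge1$.
- $H_j$ has length $\min(\sigma,(\frac32)^j\sigma^2/2)$ along result wires.
- $K_j$ is $1.1$ times as long as $H_{j+1}$.

The events $T$ of variable nodes and $A$ of gates have mass 1 and contain $[0,2\sigma]$. On a second input wire, put $t_j=\max(\sigma,2^{-j})$ and call $[0,2\sigma^2]$ the *core*. On other wires, put $t_j=1$ and call $[0,2\sigma]$ the core.

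For $j<L$ choose a set $J_j$ of mass $\frac32t_j\lambda_j/\tau_j$ that contains the core. Take $J_0$ inside $T_0$ and $J_{L-1}$ inside $T_L$. Complete the other $J_j$ with fresh points. For $0<j<L$, let $T_j$ be $J_{j-1}\cup J_j$, completed with fresh points to mass $t_j$. These choices are possible since $2\sigma\le\lambda_j/\tau_j\le\theta\le\frac18$ and $t_{j+1}\ge t_j/2$.

After normalization we have

$$P(T_{j+1}|T_j)=\frac{3\lambda_j}{2\tau_j},\qquad P(T_j|T_{j+1})\le\frac{3\lambda_j}{\tau_j}<\frac{\lambda_j}{\tau_{j+1}},\qquad P(H_j|K_j)>0.6 .$$

The required lower bound on $P(H_j|K_j)$ is at most $\frac12$. Every other probability with a positive required lower bound equals 1, and the cap rules hold. So this is a model $P_0$. The probabilities of any two basic events have ratio at least $\sigma^2/2$.

Apart from the inclusions $H_{j+1}\subseteq K_j$ and $D\subseteq C$, all positive lower bounds hold with a relative margin bounded below in terms of $\theta$ alone. Hence there is $\delta\in(0,0.1]$, independent of $L$, such that any single event can be enlarged by the factor $1+\delta$ without violating a rule. To do so, lengthen the event if it is a segment, and otherwise add fresh points. The inclusions and cap rules survive, and the intersections $T_jT_{j+1}$ do not change.

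**BG preserves safety.** Derived bounds hold in all models, including the one with $X_{i-1}$ enlarged. Therefore

$$\frac{u_i}{v_i}\ge(1+\delta)\frac{P_0(X_{i-1})}{P_0(X_i)},\qquad\text{and so}\qquad W\ge(1+\delta)^\ell\,\sigma^2/2 .$$

Two events that overlap in a star measure lie within two positions of each other on one wire, or both lie within two positions of the node. Their mass ratio is thus bounded by a constant $\Gamma$ depending only on $\theta$. Consequently there is $\ell_0=O(\log L)$ such that $W\ge\Gamma$ whenever $\ell>\ell_0$.

Choose $k'$ so large that $k'\ge2\ell_0+1$. An application of BG with $\ell\le\ell_0$ is then an inference with at most $k'$ premises, which section 3.3 covers.

For $\ell>\ell_0$, apply Lemma 3.3 to $\{X_0,X_\ell\}$ and to any $s$-view of the conclusion's anchor. The premise containing $z$ holds in the resulting measure $\mu$. There are two cases.

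(i) $\mu(X_0X_\ell)=0$. Both conditional probabilities vanish, and the conclusion follows from that premise.

(ii) $\mu(X_0X_\ell)>0$. Both events were assigned to the same star, so $\mu(X_0)/\mu(X_\ell)\le\Gamma\le W$. The conclusion follows from Bayes' formula.

So the conclusion is $s$-safe, and the limit is again $\psi(o^*)$. ∎

## 5 Summary and Outlook

On the rule bases constructed here, all chaining calculi with at most $k$ premises over conjunctive events compute the greatest solution of a given bilinear system. Their limit can be irrational, can be approached exponentially slowly, and is NP-hard to approximate even at bounded treewidth. Approximation remains hard with the generalized Bayes rule, which covers the saturation method of [ADP 91].

For the architecture of [TGK 92] this has two consequences, unless P = NP. No evaluation strategy approximates the fixpoint in polynomial time on all rule bases. No polynomial-time test recognizes exactly the queries for which the fixpoint is precise, even where the global method itself runs in polynomial time. These are worst-case statements, and the hard bases depend on $k$. They leave room for early stopping and for tests that are sufficient without being necessary.

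Our proof uses the fact that a conjunctive antecedent either lies inside one basic event or contains the all-false world. A disjunctive antecedent can compare distant events directly. Whether the hardness extends to all chaining calculi over arbitrary propositional events, the language of [FrHa 94], remains open.
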